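\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wn}[1]{[\![#1]\!]}

\begin{document}

\title{A Finite-Size Learning-Rate Threshold for the Onset of Two-Cluster Order
in Rings of Identical Kuramoto Oscillators with Delay and Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations of delay-coupled oscillator rings with Hebbian learning produce one
cluster when learning is slow and two antiphase clusters when it is fast. We ask
what sets the dividing rate. We consider $N$ identical oscillators started from
independent uniform phases and unit couplings, with learning amplitude
$\alpha\le1$ and delay parameter $T<8$, and determine which order first reaches a
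small amplitude independent of $N$. For learning rate $\epsilon=c/\ln N$ and
$N\to\infty$, we prove that two-cluster order comes first if $c$ exceeds an
explicit constant $c_*(T)$. One-cluster order comes first if $c<c_*(T)$, provided
that one wave number dominates the initial instability. We verify this condition
for $T\le4$ when $\alpha$ and the natural frequency equal one. In that case
$c_*(0)=1-\ln2$, and any delay lowers the constant. For $c>2c_*$ we also identify
the integer or half-integer wave that emerges and the time at which it does so.
The later saturation of the pattern is not treated.
\end{abstract}

\maketitle

\section{Introduction}

Rhythmic neurons influence one another through synapses that act with a delay and
are reshaped by the activity they transmit. Both features have been added to the
Kuramoto model, delay in Refs.~\cite{Yeung,Zanette} and Hebbian learning in
Refs.~\cite{Seliger,Niyogi}. Timms and English \cite{Timms} combined them and
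found two families of waves on a ring. One has a single cluster and an integer
winding number. The other has two antiphase clusters, and its winding number can
be a half-integer.

Which family develops from random phases depends on the learning rate $\epsilon$,
as Niyogi and English \cite{Niyogi} had observed without delay. For $N=100$
oscillators, Ref.~\cite{Timms} places the boundary near $\epsilon=0.06$ at zero
delay and near $\epsilon=0.02$ at delay parameter $T=4$. The same modes were later
studied numerically with adaptive conduction speeds \cite{Karimian}.

This boundary cannot be read off from the locked states. They are the same for all
$\epsilon>0$. Moreover, shifting one phase by $\pi$ and reversing the signs of its
couplings is a symmetry of the model, so a one-cluster state is exactly as stable
as its two-cluster copies. Results on existence and stability
\cite{Gushchin,Bronski,Berner} therefore leave the selection open. Finite size is
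known to matter for the nucleation of frequency clusters
\cite{Fialkowski,Anand}, but we know of no study of how the learning-rate boundary
depends on $N$.

In this study we show that, for identical oscillators and at the onset of order,
the boundary is a finite-size effect. A one-cluster fluctuation of size $N^{-1/2}$
can grow only while the initial couplings last, which is a time of order
$1/\epsilon$. If it fails to become macroscopic, a much slower two-cluster
instability takes over. Under the assumptions of Sec.~\ref{sec:thm}, this race has
a sharp threshold $\epsilon=c_*(T)/\ln N$. We prove this for the finite nonlinear
system, with true delays.

Several ingredients are borrowed. The linear stability of incoherence under delay
goes back to Refs.~\cite{Yeung,Lee}, and integrated growth rates are standard in
dynamic bifurcation theory \cite{Berglund}. We pass from linear to nonlinear
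instability by a bootstrap in the spirit of Guo and Strauss \cite{Guo}. The idea
of comparing two nearby trajectories, to show that few can linger at a saddle, is
taken from Jin {\it et al.}~\cite{Jin}.

\section{The Model}

Oscillator $i$ sits at $x_i=i/N$ on a ring of length one. Let $\tau(y)=T|y|$ for
$|y|\le1/2$, extended periodically, and $\tau_{ij}=\tau(x_i-x_j)$. With
$\theta_{ij}(t)=\phi_j(t-\tau_{ij})-\phi_i(t)$, the model of Ref.~\cite{Timms} for
identical oscillators is
\begin{equation}
\dot\phi_i=\omega+\langle K_{ij}\sin\theta_{ij}\rangle,\qquad
\dot K_{ij}=\epsilon(\alpha\cos\theta_{ij}-K_{ij}),
\label{model}
\end{equation}
where $\langle\cdot\rangle=N^{-1}\sum_j$. As in that work, $K_{ij}(0)=1$ and the
oscillators run freely before the interaction starts:
$\phi_i(t)=\omega t+\vartheta_i$ for $t\le0$, with $\vartheta_i$ independent and
uniform on the circle. Throughout, we fix
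\[
\omega\ge0,\qquad 0<\alpha\le1,\qquad 0\le T<8,\qquad c>0,
\]
set $\epsilon=c/\ln N$, and let $N\to\infty$.

The two kinds of order are measured by
\[
R_{h,n}(t)=\big|\langle e^{\ii(h\phi_j(t)-2\pi nx_j)}\rangle\big|,
\qquad h=1,2,\quad n\in\mathbb Z.
\]
A one-cluster wave of winding number $n$ appears in $R_{1,n}$. Two equal antiphase
clusters of winding number $m=n/2$ appear in $R_{2,n}$ and cancel in the first
harmonic.

For a function of time, write $|a|_t=\sup_{s\le t}|a(s)|$. For a vector $p(t)$
with mean $\bar p$, put
\[
\|p\|_t=\max_i|p_i-\bar p|_t+\max_i|\dot p_i|_t .
\]
Let $u_i=\phi_i-\omega t-\vartheta_i$, and let $t(\delta)$ be the first time at
which $\|u\|_t\ge\delta$. For fixed $\delta$ this marks a macroscopic departure
from the initial disorder. Our question is which kind of order is responsible for
it.

\section{Analytical Results}

\subsection{The Threshold}
\label{sec:thm}

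The surviving part of the initial coupling is $k=e^{-\epsilon t}$. Define
\[
g_n(\lambda)=\int_{-1/2}^{1/2}e^{-\lambda\tau(y)}\cos(2\pi ny)\,dy .
\]
At a given $k$, the growth rate of a first-harmonic fluctuation will be given by
\begin{equation}
\lambda=\frac k2\,g_n(\lambda+\ii\omega)-\frac\alpha2(1-k).
\label{char}
\end{equation}
The last term arises because the network learns its own random initial phases and
then holds each oscillator near them.

On $\re\lambda\ge0$ the right-hand side has modulus at most $1/2$ and Lipschitz
constant at most $T/8<1$. Hence there is at most one root in this half-plane, and
it is simple. Let $\Lambda_n(k)$ be its real part, or zero if there is no such
root. Each $\Lambda_n$ is continuous, by compactness and the implicit function
theorem, and $\Lambda_n\to0$ uniformly as $|n|\to\infty$. Put
\begin{equation}
\Lambda=\max_n\Lambda_n,\qquad c_*(T)=2\int_0^1\Lambda(k)\,\frac{dk}k .
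\label{cstar}
\end{equation}
At $T=0$ we have $g_0=1$, while $|g_n|<1$ for $T>0$ and $\re\lambda>0$. Therefore
\begin{equation}
c_*(T)<c_*(0)=1-\alpha\ln(1+1/\alpha)\qquad(T>0).
\label{c0}
\end{equation}
Below the threshold we need one wave number to lead throughout the instability:
\begin{itemize}
\item[(D)] There are $n_1$ and $k_*<1$ such that $\Lambda(k)=0$ for $k\le k_*$,
and $\Lambda_{n_1}(k)>\Lambda_n(k)$ for $k_*<k\le1$ and all $n\ne\pm n_1$.
\end{itemize}
Section~\ref{sec:num} proves (D), with $n_1=0$, for $\omega=\alpha=1$ and $T\le4$.

Second-harmonic fluctuations will grow at the much smaller rates
$\epsilon\gamma_n$, where
\begin{equation}
\mu_n=\frac{2g_n(2\ii\omega)}{2-g_n(2\ii\omega)},\qquad
\gamma_n=\re\mu_n,\qquad\gamma_*=\max_n\gamma_n .
\label{gamma}
\end{equation}
Here $\gamma_n\to0$ and $0<\gamma_*\le2$. For positivity, note that $\gamma_n$ has
the sign of $2\re g_n-|g_n|^2$. These numbers sum to $1$, by Fourier inversion at
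$y=0$ and Parseval's identity for $e^{-2\ii\omega\tau(y)}$.

\begin{theorem}
In each case below there is a constant $C$ such that, for every sufficiently small
fixed $\delta>0$, the conclusions hold with probability tending to one. Write
$R^*_{h,n}=\max_{0\le t\le t(\delta)}R_{h,n}(t)$.
\begin{itemize}
\item[(a)] Let $c<c_*$ and assume {\rm(D)}. Then $t(\delta)\le C\ln N$ and
$R^*_{1,n}\ge\delta/C$ for $n=n_1$ or $n=-n_1$, while $R^*_{2,n}=O(\delta^2)$ for
each fixed $n$.
\item[(b)] Let $c>c_*$. Then $C^{-1}\ln^2N\le t(\delta)\le C\ln^2N$ and
$R^*_{2,n}\ge\delta/C$ for some $|n|\le C$. All but $o(N)$ oscillators form pairs,
at distance $o(1)$, that stay within $o(1)$ of antiphase up to time $t(\delta)$.
In particular $R^*_{1,n}=o(1)$ for each fixed $n$.
\item[(c)] Let $c>2c_*$. Then $R^*_{2,n}\ge\delta/C$ for some $n$ with
$\gamma_n=\gamma_*$, while $R^*_{2,n}=O(\delta^2)$ for each fixed $n$ with
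$\gamma_n<\gamma_*$. Moreover $t(\delta)=(1+o(1))\ln^2N/(2c\gamma_*)$.
\end{itemize}
\end{theorem}

In the proof, constants never depend on $N$ or $\delta$, and $N$ is always large.

\subsection{Reduction to Scalar Equations}

Let
\[
\nu=\max_{1\le l\le4}\ \max_{m\le N}
\Big|\frac1N\sum_{j\le m}e^{\ii l\vartheta_j}\Big|\ \ge\frac1N .
\]
Doob's inequality gives $\mathbb E\nu^2\le16/N$. We may thus restrict attention to
{\it good} initial data, those with $\nu\le N^{-1/2}\ln N$. Our estimates are
uniform over such data. For $F$ of bounded variation, summation by parts (or the
Riemann-sum estimate, if $l=0$) gives
\begin{equation}
\Big|\langle e^{\ii l\vartheta_j}F(x_j)\rangle-\mathbf 1_{l=0}\int F\Big|
\le\nu\,(\sup|F|+\operatorname{Var}F),\qquad|l|\le4 .
\label{sample}
\end{equation}

Write $\M a(t)=\int_0^t\epsilon e^{-\epsilon(t-s)}a(s)\,ds$ and $\rho=\M1=1-k$.
Then $K_{ij}=k+\alpha\M\cos\theta_{ij}$, so that
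\begin{equation}
\dot u_i=k\langle\sin\theta_{ij}(t)\rangle
+\frac\alpha2\int_0^t\epsilon e^{-\epsilon(t-s)}
\big\langle\sin(\theta_{ij}(t)-\theta_{ij}(s))
+\sin(\theta_{ij}(t)+\theta_{ij}(s))\big\rangle\,ds .
\label{exact}
\end{equation}
We linearize about $\theta^0_{ij}=\vartheta_j-\vartheta_i-\omega\tau_{ij}$ and
allow a forcing $f$. With $w_{ij}(t)=p_j(t-\tau_{ij})-p_i(t)$, this gives
\begin{equation}
\dot p_i=\Big\langle k\cos\theta^0_{ij}\,w_{ij}+\frac\alpha2(\rho-\M)w_{ij}
+\frac\alpha2\cos2\theta^0_{ij}\,(\rho+\M)w_{ij}\Big\rangle+f_i .
\label{lin}
\end{equation}
Solutions are taken to be constant for $t\le0$, and $f$ is measured in the maximum
norm. Since $w_{ij}=O(\|p\|_t)$, the vector $u$ solves Eq.~\eqref{lin} with
\begin{equation}
f_i=k\langle\sin\theta^0_{ij}\rangle
+\frac\alpha2\rho\langle\sin2\theta^0_{ij}\rangle+O(\|u\|_t^2)
=O(\nu+\|u\|_t^2).
\label{force}
\end{equation}

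For a solution of Eq.~\eqref{lin}, put $\chi=d\bar p/dt$ and $v_i=p_i-\bar p$. For
$h=0,1,2$, define the moments and fields
\[
a_{hn}=\langle e^{\ii(h\vartheta_j-2\pi nx_j)}v_j\rangle,\qquad
F_h(x,t)=\big\langle e^{\ii h(\vartheta_j-\omega\tau(x-x_j))}
v_j(t-\tau(x-x_j))\big\rangle .
\]
Note that $a_{00}=0$. Each $F_h$ has size and Lipschitz constant in $x$ at most
$C\|p\|_t$. Its $n$th Fourier coefficient is exactly $G_{hn}a_{hn}$, where
\[
G_{hn}a(t)=\int_{-1/2}^{1/2}e^{-\ii h\omega\tau(y)}\cos(2\pi ny)\,
a(t-\tau(y))\,dy .
\]
For a delay operator $Ja(t)=\int a(t-s)J(ds)$, let $\|J\|$ be its total variation
and $\hat J$ its total mass. Then $\|G_{hn}\|\le1$, and $\|G_{hn}\|\le2/\pi$ for
$n\ne0$. Also $\bar p-G_{00}\bar p=H\chi$, where $H$ is a nonnegative delay
operator of mass $T/4$.

Split $w_{ij}$ into $v_j(t-\tau_{ij})$ and
$\bar p(t-\tau_{ij})-\bar p(t)-v_i(t)$, and apply Eq.~\eqref{sample} to the second
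part. Equation~\eqref{lin} becomes
\begin{align*}
\dot p_i={}&\frac\alpha2(\rho-\M)\big(F_0(x_i)-v_i-H\chi\big)
+k\re\big(e^{-\ii\vartheta_i}F_1(x_i)\big)\\
&+\frac\alpha2(\rho+\M)\re\big(e^{-2\ii\vartheta_i}F_2(x_i)\big)
+f_i+O(\nu\|p\|_t).
\end{align*}
Taking the mean and the moments, again by Eq.~\eqref{sample}, we obtain
\begin{subequations}
\label{scalar}
\begin{align}
\chi&=-\tfrac\alpha2(\rho-\M)H\chi+\cdots,\label{Echi}\\
\dot v_i&=-\tfrac\alpha2(\rho-\M)v_i+\cdots,\label{Ev}\\
\dot a_{0n}&=\tfrac\alpha2(\rho-\M)(G_{0n}-1)a_{0n}+\cdots\qquad(n\ne0),
\label{E0}\\
\dot a_{1n}&=\tfrac k2G_{1n}a_{1n}-\tfrac\alpha2(\rho-\M)a_{1n}+\cdots,
\label{E1}\\
\dot a_{2n}&=\tfrac\alpha4(\rho+\M)G_{2n}a_{2n}
-\tfrac\alpha2(\rho-\M)a_{2n}+\cdots.\label{E2}
\end{align}
\end{subequations}
The dots denote forcings. In Eq.~\eqref{Echi} the forcing is $O(|f|+\nu\|p\|_t)$,
and in Eq.~\eqref{Ev} it has the additional term $O(\sup_{h,x}|F_h(x)|_t)$. In the
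other three it is the corresponding moment of $f-\bar f$, plus
$O((1+|n|)\nu\|p\|_t)$.

\subsection{Estimates on the Two Time Scales}

We use two kinds of weight $E(t)$, each equal to $1$ for $t\le t_0$.
\begin{itemize}
\item A {\it fast} weight has $t_0=0$ and $E(t)=\exp\int_0^t\sigma(k(s))\,ds$. It
is defined for $t\le S/\epsilon$, with $S$ fixed and $\sigma>0$ continuous on
$[e^{-S},1]$. We call $a_{1n}$ {\it exceptional} if $\Lambda_n\ge\sigma$ somewhere
on that interval.
\item A {\it slow} weight has $t_0\ge S/\epsilon$ and
$E(t)=e^{\gamma\epsilon(t-t_0)}$. Here $\gamma>0$ is fixed and $S$ is large,
depending on $\gamma$. We call $a_{2n}$ {\it exceptional} if $\gamma_n\ge\gamma$.
\end{itemize}
In either case the set $\U$ of exceptional moments is finite. Write
$[a]_t=\sup_{s\le t}|a|_s/E(s)$ and $\wn p_t=\sup_{s\le t}\|p\|_s/E(s)$. For slow
weights, the constants below do not depend on $S$ or $t_0$.

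\begin{lemma}\label{L1}
A solution $a$ of any non-exceptional equation in \eqref{scalar}, with forcing
$f$, satisfies $[a]_t\le C(|a|_{t_0}+[f]_t)$.
\end{lemma}

\begin{proof}
For a fast weight $[\M a]_t\le C\epsilon[a]_t$, so the terms containing $\M$ can
be put in the forcing and absorbed. Without them, Eq.~\eqref{Echi} is a
contraction, because $\alpha T/8<1$. Equations \eqref{Ev}, \eqref{E0} and
\eqref{E2} take the form $\dot a=\frac\alpha2\rho(Ja-a)+f$ with $\|J\|\le1$. Hence
$|a|_t\le|a|_0+\int_0^t|f|$, which suffices.

In Eq.~\eqref{E1}, first freeze $k$. Then $ae^{-\sigma(k)t}$ solves an autonomous
retarded equation whose characteristic roots all have negative real part. Such an
equation is exponentially stable \cite{Hale}. By continuity and compactness in
$k$, there is one time $L$ over which all these equations contract by a factor
$1/4$. After the first delay interval, the coefficients of the equation for $a/E$
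differ from frozen ones by $o(1)$ on each interval of length $L$. That equation
therefore contracts by $1/2$ on each such interval, and variation of constants
gives the claim.

For a slow weight, move all terms with a factor $k$ into the forcing. Each
equation becomes
\[
\iota\dot a=Ja-a+\M J'a+O(|f|+k|a|_t),\qquad\|J\|<1,
\]
with $\iota=0$ in Eq.~\eqref{Echi} and $\iota=2/\alpha$ otherwise. In order, the
pairs $(J,J')$ are
\[
(-\tfrac\alpha2H,\tfrac\alpha2H),\quad(0,1),\quad(G_{0n},1-G_{0n}),\quad(0,1),
\quad(\tfrac12G_{2n},1+\tfrac12G_{2n}).
\]
The number $\mu=\hat J'/(1-\hat J)-1$ is negative in the first case, zero in the
next three, and $\mu_n$ in the last. Set
\[
z=\frac{\M J'a}{1-\hat J},\qquad q=a-z,\qquad r(t)=|f|_t+(k+\epsilon)|a|_t .
\]
Since $\dot z=O(\epsilon|a|_t)$, we have $\iota\dot q=Jq-q+O(r(t))$ throughout
$[t-1/\epsilon,t]$. As $\|J\|<1$, this equation forgets its initial data at a
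fixed exponential rate, by Halanay's inequality (or by iteration, if $\iota=0$).
Thus $q=O(r(t))$ on $[t-T/2,t]$. Differentiating $z$ now gives
\begin{equation}
a=z+O(r),\qquad\dot z=\epsilon\big(\mu z+O(r)\big).
\label{slowz}
\end{equation}
If $\re\mu<\gamma$, integration yields
$[a]_t\le C(|a|_{t_0}+[f]_t+(e^{-S}+\epsilon)[a]_t)$, uniformly in $n$. The last
term is absorbed for large $S$.
\end{proof}

\begin{lemma}\label{L2}
Every solution of Eq.~\eqref{lin} satisfies
$\wn p_t\le C(\|p\|_{t_0}+[f]_t+\sum_{a\in\U}[a]_t)$. In particular, as long as
$\|u\|_t$ is below a small constant,
\begin{equation}
\wn u_t\le C\Big(B+\sum_{a\in\U}[a]_t\Big),\qquad B=\|u\|_{t_0}+\nu .
\label{slave}
\end{equation}
\end{lemma}

\begin{proof}
By the Lipschitz bound, Parseval and Cauchy--Schwarz, the Fourier modes $|n|>M$
contribute at most $CM^{-1/2}\|p\|_t$ to $\sup_x|F_h|$. Apply Lemma~\ref{L1} to
Eqs.~\eqref{Echi} and \eqref{Ev}, and bound $\dot v_i$ by its equation. This gives
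\[
\wn p_t\le C\Big(\|p\|_{t_0}+[f]_t+\sum_{h,\,|n|\le M}[a_{hn}]_t
+(M^{-1/2}+\nu)\wn p_t\Big),
\]
with $C$ independent of $M$. Fix $M$ large, apply Lemma~\ref{L1} to the
non-exceptional moments, and absorb the terms $O(\nu\wn p_t)$.
Equation~\eqref{slave} then follows from Eq.~\eqref{force}.
\end{proof}

The amplification factors on the two scales are
\[
\Phi_1(t)=\exp\int_0^t\Lambda(k(s))\,ds,\qquad\Phi_2(t)=e^{\gamma_*\epsilon t}.
\]
The first is constant once $k\le\alpha/(1+\alpha)$, with final value
$\Phi_1(\infty)=N^{c_*/(2c)}$. The second satisfies $\Phi_2(bt_N)=N^b$, where
$t_N=\ln N/(\gamma_*\epsilon)$. Apply Lemma~\ref{L2} with $\sigma=\Lambda+\eta/S$
up to time $S/\epsilon$, and with $\gamma=\gamma_*+\eta$ afterwards. Nothing is
exceptional, and $\eta>0$ is arbitrary. With $\Phi=\Phi_1\Phi_2$, we conclude that
for $t=O(t_N)$,
\begin{equation}
\|p\|_t\le N^{o(1)}\Phi(t)
\Big(\|p\|_0+\sup_{0\le s\le t}\frac{|f(s)|}{\Phi(s)}\Big).
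\label{prop}
\end{equation}
With $\sigma=\eta/S$ instead, Lemma~\ref{L1} gives the same bound for the scalar
equation \eqref{E2}, with $\Phi_2$ in place of $\Phi$.

Next we show that once $u$ has outgrown the weight, the exceptional moments stay
dominant up to macroscopic size.

\begin{lemma}\label{L3}
Take either a fast weight with $\U=\{a_{1,\pm n_1}\}$ and $\Lambda_{n_1}>\sigma$
throughout, or a slow weight with $\gamma\notin\{\gamma_n\}$. Let $\delta$ be
small, and suppose $\wn u_{t_1}\ge B/\delta$ for some $t_1\le t(\delta)$. Then for
$t_1\le t\le t(\delta)$ in the domain of $E$,
\begin{equation}
E(t)\wn u_t\le C\max_{a\in\U}|a|_t\le C\delta .
\label{run}
\end{equation}
If $t(\delta)$ lies in that domain, then $R^*_{h,n}\ge\delta/C$ for some
exceptional moment, and $R^*_{h,n}=O(\delta^2)$ for each fixed non-exceptional
one.
\end{lemma}

\begin{proof}
In the slow case, attach to each $a\in\U$ the variable $z$ of Eq.~\eqref{slowz}.
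In the fast case, let $\lambda=\lambda(k)$ be the unstable root of
Eq.~\eqref{char} and use the spectral coordinate \cite{Hale}
\[
z(t)=a(t)+\frac k2\int_{-1/2}^{1/2}e^{-\ii\omega\tau}\cos(2\pi n_1y)
\int_{t-\tau}^te^{\lambda(t-\tau-s)}a(s)\,ds\,dy,\qquad\tau=\tau(y).
\]
Then $|z-a|\le(T/8)|a|_t$. Since $\lambda$ is smooth in $k$, differentiation and
Eq.~\eqref{char} give
\begin{equation}
\dot z=\lambda z+f_a+O(\epsilon E(t)[a]_t),
\label{fastz}
\end{equation}
where $f_a$ is the forcing of $a$.

In both cases, let $Z$ be the Euclidean norm of the vector of these $z$, and let
$Y(t)=\max_{t_0\le s\le t}Z(s)/E(s)$. Then $Z(t)\le C\max_\U|a|_t$. The forcings
are $O(\nu+\delta E\wn u_t)$. So Eq.~\eqref{slave} and the bounds on $a-z$ give
$\wn u_t\le C(B+Y(t))$.

Let $A$ be a large constant, and consider a time at which $Z/E=Y\ge AB$. Then
$E\wn u_t\le CZ$. The error terms in Eq.~\eqref{fastz} are at most
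$C(A^{-1}+\delta+\epsilon)Z$, and those in the equation for $\dot z$ in
\eqref{slowz} are at most $C\epsilon(A^{-1}+\delta+\epsilon+e^{-S})Z$. These are
smaller than the excess of the growth of $Z$ over that of $E$. So $Z/E$ is
strictly increasing at every such time.

Now $Y(t_0)<AB<Y(t_1)$ for small $\delta$. Thus $Z/E$ crosses the level $AB$
before $t_1$ and keeps increasing, which proves Eq.~\eqref{run}. At
$t=t(\delta)$, this gives $\max_\U|a|_t\ge\delta/C$. For any other moment,
Lemma~\ref{L1} gives $|a|_t\le CE(t)(B+\delta\wn u_t)\le C\delta^2$. Finally,
$R_{h,n}=h|a_{hn}|+O(\delta^2+(1+|n|)\nu)$ by Taylor expansion.
\end{proof}

\subsection{Below the Threshold}

To prove (a), choose $S$ with $e^{-S}>k_*$, and then $\eta>0$, so that
$\sigma=\Lambda-\eta$ satisfies
\[
\sigma>\sup_{n\ne\pm n_1}\Lambda_n\ \text{ on }[e^{-S},1],\qquad
2\int_{e^{-S}}^1\sigma(k)\,\frac{dk}k>c .
\]
For this fast weight, $E(S/\epsilon)$ exceeds $\sqrt N$ by a power of $N$.

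On a fixed interval $[0,t_1]$, Gronwall's inequality gives $\|u\|_t=O(\nu)$, and
$\rho=o(1)$. We have
$\langle\sin\theta^0_{ij}\rangle=\im(e^{-\ii\vartheta_i}F(x_i))$ with
$F(x)=\langle e^{\ii(\vartheta_j-\omega\tau(x-x_j))}\rangle$. Both $F$ and $F'$
are $O(\nu)$ by Eq.~\eqref{sample}. The forcing of $a_{1,n_1}$ is therefore
\[
\frac{g_{n_1}(\ii\omega)}{2\ii}\,\zeta+o(\nu),\qquad
\zeta=\langle e^{\ii(\vartheta_j-2\pi n_1x_j)}\rangle .
\]
Here $g_{n_1}(\ii\omega)\ne0$, since otherwise $0$ would be the only root of
Eq.~\eqref{char} in $\re\lambda\ge0$ at $k=1$. By Eq.~\eqref{fastz},
\[
z(t_1)=\frac{g_{n_1}(\ii\omega)}{2\ii}\,
\frac{e^{\lambda(1)t_1}-1}{\lambda(1)}\,\zeta+o(\nu).
\]
The variable $\sqrt N\zeta$ tends to a nondegenerate complex Gaussian,
$\sqrt N\nu$ is tight, $B=O(\nu)$, and $\re\lambda(1)>\sigma(1)$. For a large
fixed $t_1$, the hypothesis of Lemma~\ref{L3} thus holds with probability as close
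to one as we wish.

Equation~\eqref{run} then bounds $E(t)\nu$ up to time
$\min(t(\delta),S/\epsilon)$. But $\nu\ge|\zeta|/C$, so
$E(S/\epsilon)\nu\to\infty$ in probability. Hence $t(\delta)<S/\epsilon$, and
Lemma~\ref{L3} gives (a).

\subsection{Above the Threshold}

We first show that a second-harmonic perturbation of the initial phases is
amplified at the full rate.

\begin{lemma}\label{L4}
Let $\gamma_n=\gamma_*$, and let $A(t)$ solve Eq.~\eqref{E2} without forcing, with
$A=1$ for $t\le0$. Then $|A|_t=N^{o(1)}\Phi_2(t)$ for $0\le t=O(t_N)$.
\end{lemma}

\begin{proof}
The upper bound was noted after Eq.~\eqref{prop}. Write $G=G_{2n}$,
$g=g_n(2\ii\omega)$, $D=1-g/2$ and $\mu=\mu_n=g/D$, so that $\re D>0$. Put
$z=\M(1+G/2)A/(D\rho)$ and $q=A-z$. Then
\begin{equation}
\dot z=\frac\epsilon\rho\big[D^{-1}(1+G/2)A-z\big],\qquad
\dot q=\frac\alpha2\rho\big[\tfrac12Gq-q+\tfrac12(G-g)z\big]-\dot z .
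\label{zq}
\end{equation}

In the variable $\xi=t\sqrt\epsilon$ the delays tend to zero and
$\rho/\sqrt\epsilon\to\xi$. By Gronwall's inequality, $A$ and its $\xi$-derivative
converge on bounded intervals to the solution of
\[
A_0''+\tfrac\alpha2D\,(\xi A_0'-\mu A_0)=0,\qquad A_0(0)=1,\quad A_0'(0)=0,
\]
and its derivative. For $\xi>0$, $q$ converges to $-2A_0'/(\alpha D\xi)$. The
solution is Kummer's function $A_0=M(-\mu/2,1/2,-\alpha D\xi^2/4)$. Along rays in
$\re x<0$ one has $M(a,b,x)\sim\Gamma(b)(-x)^{-a}/\Gamma(b-a)$, and also
$\partial_xM=(a/b)M(a+1,b+1,x)$ \cite{AS}. Since $\re\mu>0$, it follows that
$|A_0|\to\infty$ and $A_0'/A_0\to0$.

Fix a small $\kappa$, then a large $\xi_0$, and let $t'=\xi_0/\sqrt\epsilon$. At
$t=t'$ we have $|z|\ge1$, and the inequalities
\[
|q(s)|\le\kappa|z(s)|,\qquad|z(s)|\le\tfrac32|z(t)|\qquad(t-T\le s\le t)
\]
hold strictly. While they hold, Eq.~\eqref{zq} gives $(G-g)z=O(\epsilon|z|/\rho)$
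and $\dot z=(\epsilon/\rho)(\mu+O(\kappa))z$. In particular $|z|$ increases, which
preserves the second inequality. If $|q|=\kappa|z|$, then
\[
\frac d{dt}|q|\le\Big(-\frac{\alpha\kappa}8+\frac{C\epsilon}{\rho^2}\Big)
\rho|z|<0,
\]
because $\epsilon/\rho^2\le2/\xi_0^2$. So the first inequality is preserved too.
Hence $|A(t)|\ge\frac12e^{(\gamma_*-C\kappa)\epsilon(t-t')}$ for all $t\ge t'$,
and $\kappa$ is arbitrary.
\end{proof}

Now let $c>c_*$ and $\beta=\frac12(1-c_*/c)$, so that
$\Phi_1(\infty)=N^{1/2-\beta}$.

\smallskip\noindent{\it Step 1: the fast instability falls short.}
Use Eq.~\eqref{slave} with $\sigma=\Lambda+\eta$ for arbitrarily small $\eta$. For
each fixed $S$ we get
\begin{equation}
\|u\|_t\le N^{-1/2+o(1)}\Phi_1(t)\le N^{-\beta+o(1)}\qquad(t\le S/\epsilon).
\label{short}
\end{equation}
The smallness needed in Eq.~\eqref{slave} persists by continuity. Continuing with
the slow weight $\gamma=3$ gives
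\begin{equation}
\|u\|_t\le N^{-\beta+o(1)}e^{3\epsilon t}\qquad(t\le t(\delta)).
\label{crude}
\end{equation}
This proves the lower bound on $t(\delta)$ in (b).

\smallskip\noindent{\it Step 2: few trajectories linger.}
We claim that for $0<b<\beta$, with probability tending to one,
\begin{equation}
t(N^{-b})\le(\tfrac12-b+o(1))\,t_N .
\label{upper}
\end{equation}
The first-harmonic transient can feed the second harmonic more strongly than the
initial fluctuations do, so we must exclude a cancellation between these sources.

Fix a small $\eta>0$. Let $\mathcal A$ be the set of good data for which
$\|u\|_{t_*}\le N^{-b}$, where $t_*=(\frac12-b+3\eta)t_N$. With $n$ as in
Lemma~\ref{L4}, let $\Psi_\ell$ be the flow
$d\vartheta_i/d\ell=2\cos(2\vartheta_i-2\pi nx_i)$ on initial data. Suppose that
$\vartheta$ and $\vartheta'=\Psi_\ell\vartheta$ both lie in $\mathcal A$, with
$N^{-1/2-2\eta}\le\ell\le N^{-1/2-\eta}$.

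The difference $p=\phi'-\phi$ of the two solutions has $\|p\|_{t_*}\le CN^{-b}$.
By the mean value theorem in Eq.~\eqref{exact}, it solves Eq.~\eqref{lin} with
forcing $O((\ell+\|u\|_t+\|u'\|_t)\|p\|_t)$. By Eq.~\eqref{sample}, the function
\[
p^0_i(t)=2\ell\,\re\big(A(t)e^{-\ii(2\vartheta_i-2\pi nx_i)}\big)
\]
solves Eq.~\eqref{lin} with forcing $O(\nu\ell|A|_t)$. Its $(2,n)$ moment is
$\ell A(1+O(\nu))$, and $\|p-p^0\|_0=O(\ell(\ell+\nu))$.

By Eq.~\eqref{short} and the definition of $\mathcal A$,
\[
\nu+\ell+\|u\|_t+\|u'\|_t\le N^{-b+o(1)}\,\Phi_1(t)/\Phi_1(\infty)
\qquad(t\le t_*).
\]
Set $X=\sup_{0\le t\le t_*}\|p-p^0\|_t/\Phi_2(t)$. Equation~\eqref{prop} gives
$X\le N^{-b+o(1)}(X+\ell)$, and hence $X\le N^{-b+o(1)}\ell$. Lemma~\ref{L4} now
yields
\[
\|p\|_{t_*}\ge N^{-o(1)}\ell\,\Phi_2(t_*)\ge N^{-b+\eta-o(1)},
\]
a contradiction.

Consequently the sets $\Psi_\ell\mathcal A$, for $\ell=mN^{-1/2-2\eta}$ and
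integers $0\le m\le N^\eta$, are disjoint. Along orbits from good data the
divergence of the flow is $O(N(\nu+\ell))$, so these maps have Jacobian $1+o(1)$
on $\mathcal A$. Thus $\mathbb P(\mathcal A)\le2N^{-\eta}$, which proves
Eq.~\eqref{upper}.

\smallskip\noindent{\it Step 3: the second harmonic becomes macroscopic.}
Take a slow weight with $t_0=t(N^{-\beta/2})$, $\gamma<\beta\gamma_*/2$ and
$\gamma\notin\{\gamma_n\}$. Step~1 ensures that $t_0\ge S/\epsilon$. By Step~2,
$t_1=t(N^{-\beta/4})\le t_N/2$. Therefore
\[
\wn u_{t_1}\ge N^{-\beta/4-\gamma/(2\gamma_*)}\gg N^{-\beta/2}+\nu=B .
\]
Lemma~\ref{L3} applies. Equation~\eqref{run} gives $t(\delta)\le C\ln N/\epsilon$,
and $R^*_{2,n}\ge\delta/C$ for one of the finitely many $n$ with
$\gamma_n>\gamma$.

\smallskip\noindent{\it Step 4: antiphase partners stay together.}
Divide the torus of points $(x,\vartheta\bmod\pi)$ into a grid of
$\lfloor N^{1/4}\rfloor^2$ equal cells. Within each cell, match oscillators with
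$\vartheta\in[0,\pi)$ to oscillators with $\vartheta\in[\pi,2\pi)$. The two types
are assigned by fair coins, so by Cauchy--Schwarz the expected number left over is
at most $N^{3/4}$.

For a matched pair $(i,i')$ put $d=u_i-u_{i'}$. Then
$\theta_{i'j}=\theta_{ij}+d+\pi+O(N^{-1/4})$ modulo $2\pi$. For $s\le t$, both
$\langle e^{\ii\theta_{ij}(t)}\rangle$ and
$\langle e^{\ii(\theta_{ij}(t)+\theta_{ij}(s))}\rangle$ are $O(\nu+\|u\|_t)$.
Subtracting the two copies of Eq.~\eqref{exact} therefore gives, up to time
$t(\delta)$,
\[
\dot d=-\tfrac\alpha2(\rho-\M)d+O\big((\nu+\|u\|_t)(k+|d|_t)+N^{-1/4}\big).
\]
This is Eq.~\eqref{Ev}. By Eq.~\eqref{crude},
\[
k(\nu+\|u\|_t)\le\min\big(e^{-\epsilon t},N^{-\beta+o(1)}e^{2\epsilon t}\big)
\le N^{-\beta/3+o(1)}.
\]
Apply Lemma~\ref{L1} up to time $S/\epsilon$ with an arbitrarily small constant
$\sigma$. Then apply it with a slow weight satisfying
$E(t(\delta))\le N^{\beta/12}$; by Step~3 its rate can be chosen independently of
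$\delta$. The term $(\nu+\|u\|_t)|d|_t$ is absorbed in the first stage by
Eq.~\eqref{short}, and in the second because $\delta$ is small. We obtain
$|d|_{t(\delta)}\le N^{-\beta/4+o(1)}$ for every pair. This completes (b).

\smallskip\noindent{\it Step 5: selection of the wave.}
Let $c>2c_*$, so that $\beta>1/4$. Consider $t\le t(N^{-b})\le t_N$, where
$0<b<\beta$. For small $\eta>0$ let $Q(t)=\max\{|a_{2n}|_t:\gamma_n\ge\eta\}$.
Equation~\eqref{slave} with $\gamma=\eta$ and $t_0=S/\epsilon$, together with
Eq.~\eqref{short}, gives
\[
\|u\|_t\le N^{O(\eta)}\big(N^{-\beta}+Q(t)\big).
\]
Since $2\beta>1/2$ and $Q\le N^{-b}$, the forcing of these moments is at most
$N^{O(\eta)}(N^{-1/2}+N^{-b}Q)$. The scalar version of Eq.~\eqref{prop} then gives
$Q(t)\le N^{-1/2+O(\eta)}\Phi_2(t)$, after absorbing the term in $Q$. As $\eta$ is
arbitrary, Eq.~\eqref{upper} is in fact an equality.

Choose $\gamma\in(0,\gamma_*)$ above every $\gamma_n\ne\gamma_*$. For
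$b<\beta/2$ take $t_0=t(N^{-2b})$ and $t_1=t(N^{-b})$. Then
$E(t_1)=N^{b\gamma/\gamma_*+o(1)}\ll N^b$, so Lemma~\ref{L3} applies, and only the
maximizers of $\gamma_n$ are exceptional. This gives the bounds on $R^*_{2,n}$ in
(c). Equation~\eqref{run} also gives $E(t(\delta))\le CN^{2b}$, whence
$t(\delta)=(\frac12+O(b))t_N$. The constants of Lemma~\ref{L3} do not depend on
$b$, so we may let $b\to0$. The theorem is proved.

\section{Numerical Values}
\label{sec:num}

We now take $\omega=\alpha=1$, as in Ref.~\cite{Timms}.

\subsection{The Leading Wave Number}

We verify (D), with $n_1=0$, for $0\le T\le4$. For a root of Eq.~\eqref{char} with
$\re\lambda\ge0$, put $w=x+\ii y=T(\lambda+\ii)/2$. Then $x\ge0$, $0\le y\le3$,
and
\[
g_n=\int_0^1e^{-ws}\cos(\pi ns)\,ds .
\]
Let $n\ne0$. If $y\le\pi/2$, then $0\le e^{-xs}\cos ys\le1$, so
$\re g_n\le1/\pi$. Otherwise $\int_0^1\cos^2ys\,ds\le1/2$, and Cauchy--Schwarz
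gives $\re g_n\le1/2$. Hence $\Lambda_n(k)\le\max(0,\frac34k-\frac12)$.

For $n=0$, wherever $\Lambda_0>0$,
\[
\frac{d\lambda}{dk}=\frac{(1+g_0)/2}{1+\frac{kT}4\int_0^1se^{-ws}ds}.
\]
The numerator and denominator both have argument in $(-\pi/2,0]$, so $\Lambda_0$
increases there. It remains to show that $\Lambda_0(k)>\frac34k-\frac12$ for each
$k\in[\frac23,1]$.

This holds at $T=0$. At a first $T\le4$ where it failed, there would be a root
with $\re g_0=1/2$ and $0\le x\le\frac32k-1\le\frac12$. Now $g_0=(1-e^{-w})/w$ has
real part greater than $0.534$ at $(x,y)=(0.5,\pi/2)$, and greater than $0.592$ at
$(0.2,\pi/2)$. For $y\le\pi/2$ the real part decreases in both $x$ and $y$, so the
root must have $y>\pi/2$.

Equation~\eqref{char} gives $y\le2+k\im g_0\le2$. On
$[0,\frac12]\times[\frac\pi2,2]$ the function $-\im g_0$ decreases in $x$ and is
concave in $y$. Its values at the two corners with $x=\frac12$ exceed $0.46$. Thus
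$y\le2-0.46k$. Since $|\partial_yg_0|\le1/2$, we find $\re g_0>0.534-0.031$ if
$k\ge0.8$, and $\re g_0>0.592-0.062$ if $k\le0.8$. Both bounds contradict
$\re g_0=1/2$, and (D) follows.

\subsection{Comparison with the Published Simulations}

Equation~\eqref{c0} gives $c_*(0)=1-\ln2\approx0.307$. At $T=4$, solving
Eq.~\eqref{char} gives $k_*\approx0.616$, $\Lambda(0.808)\approx0.137$ and
$\Lambda(1)\approx0.267$. Simpson's rule then gives the estimate
$c_*(4)\approx0.12$.

\begin{center}
\begin{tabular}{c|c|c}
$T$ & $c_*/\ln100$ & boundary reported in Ref.~\cite{Timms}\\ \hline
$0$ & $0.067$ & about $0.06$\\
$4$ & $0.026$ & about $0.02$
\end{tabular}
\end{center}

No parameter has been fitted. The agreement is suggestive rather than conclusive:
$\ln100$ is not large, and those simulations record final states and include a
frequency spread of $0.1$, which supplies another time scale.

At $T=4$ we also have $\re g_n(2\ii)=4(-1)^{n+1}\sin4/(\pi^2n^2-16)$, which is
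below $0.13$ for $n\ne\pm1$. Since $\gamma_n\le2\re g_n/(2-\re g_n)$, those modes
have $\gamma_n<0.14$. Direct evaluation gives $\gamma_{\pm1}>0.59$. Part (c)
therefore selects $m=\pm1/2$, the mode that Timms and English found above the
boundary at this delay.

\section{Conclusion}

For a ring of identical oscillators with $\alpha\le1$ and $T<8$, two-cluster order
emerges first when $\epsilon\ln N$ is a constant above $c_*(T)$. Under condition
(D), one-cluster order emerges first when it is below $c_*(T)$. Delay lowers the
threshold because it slows the one-cluster instability while the initial couplings
are being forgotten. In particular, the onset of half-integer waves needs no
minimum learning rate: at $\omega=\alpha=1$ and $T=4$ it occurs along rates that
tend to zero as the ring grows.

The theorem follows the dynamics up to a small amplitude independent of $N$. We
have not proved convergence to a locked state, nor that the order which appears
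first is the one that survives. The effect of a frequency spread, and the wave
selected when $c_*<c\le2c_*$, also remain open.

\end{document}
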